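\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Po}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Exact sampling at one evaluation per sample in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive rejection sampling aims to turn almost every evaluation of a density into an exact independent sample. We determine the budget at which this becomes possible for smooth strongly log-concave densities in dimension $d$. With $\exp(d^\alpha)$ evaluations, the optimal number of samples per evaluation, over all algorithms, tends to $0$ if $\alpha<1/2$, to exactly $1$ if $1/2<\alpha<1$, and to infinity if $\alpha>1$. In the middle range, any sampler that relies on an envelope accepts an exponentially small fraction of its proposals in the worst case. We introduce an algorithm that needs no envelope. After $\exp(\tilde O(\sqrt d))$ evaluations, and outside an event of doubly exponentially small probability, it delivers an unlimited stream of exact i.i.d.\ samples at $1+o(1)$ evaluations each.
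\end{abstract}

\section{Introduction}

When a density $f$ is expensive to evaluate, the cost of sampling from it is measured by the number of evaluations. Rejection sampling draws a point $X$ from a density proportional to a known function $G$, and keeps it with probability $\min(1,f(X)/G(X))$. If $G$ is an \emph{envelope}, meaning $G\ge f$ everywhere, the kept points are independent and have exactly the target law. In high dimension, however, envelopes are very loose. One then turns to Markov chains, and pays many evaluations for each approximately independent sample. We ask whether this cost is necessary.

\subsection{Adaptive rejection sampling in high dimension}

Adaptive rejection sampling \citep{GW} uses past evaluations to tighten the envelope. \citet{PRS} and \citet{ALCB} formulated its goal quantitatively: from $n$ evaluations, obtain as many i.i.d.\ samples as possible. The benchmark is $n$ samples, and the relative shortfall is the \emph{rejection rate}. For positive $s$-H\"older densities with $s\le1$, \citet{ALCB} proved that the minimax rejection rate is $n^{-s/d}$, up to logarithms and factors depending on $d$. This rate is small only for budgets exponential in $d$.

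There are two possible causes for such a requirement. It may be hard to learn the density where its mass lies, or it may be hard to bound it at every point. We show that for smooth strongly log-concave densities, only the second task needs a budget exponential in $d$, and that exact sampling does not require it.

\subsection{Literature review}

\paragraph{Closely related works.}
The sampler of \citet{PRS} learns a function that is an envelope with high probability, and is exact on that event. Our guarantee has the same form. \citet{ALCB} build envelopes that are always valid, and prove a lower bound for samplers that use envelopes. \citet{HB} combine approximation and rejection for smoother densities, with constants depending on $d$. The cost of a single log-concave sample is known in dimension one \citep{CGLLR} and, with gradient queries, in fixed dimension \citep{OW}.

Approximate learning in high dimension is known to take subexponential budgets. \citet{BK} analyse projection estimators for Lipschitz functions under log-concave measures. For a class of densities related to ours, a recent preprint \citep{Score} obtains Kullback--Leibler error $O(d/k^2)$ from $\exp(O(k\log(2+d/k)))$ samples. So the exponent $\sqrt d$ is not new for approximate learning. But an error polynomially small in $d$ shows up after polynomially many draws, long before the cost of learning is recovered. Conversely, a lower bound for learning does not constrain samplers, which need not learn the density.

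\paragraph{Other related works.}
When $G$ is not an envelope, a Metropolis step restores the invariant law, at the price of correlated outputs \citep{GBT}. Squeeze functions save evaluations when $f$ is tightly bounded from both sides \citep{Dev}. In high dimension, one sample of constant accuracy can be drawn with $d^{o(1)}$ gradient queries \citep{OAI}. Here only values of $f$ are available, and the whole output sequence must be accurate.

Our algorithm borrows several ideas: splitting for rare events \citep{KH}, resampling given a Gaussian observation \citep{LST}, the conversion of rapid mixing into perfect sampling \citep{GLMP}, and Bernoulli factories \citep{Hub,LDL}.

\subsection{Our contributions}

\begin{itemize}
\item We introduce Repaired Rejection Sampling (RRS). After a learning phase of $\exp(\tilde O(\sqrt d))$ evaluations, it is a \emph{perfect sampler} with overwhelming probability, and costs $1+o(1)$ evaluations per sample (Theorem~\ref{th:up}). Samplers based on envelopes still pay $e^{\Omega(d)}$ evaluations per sample after $e^d$ evaluations (Proposition~\ref{pr:env}).
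\item We prove \emph{lower bounds for all algorithms}, including Markov chain methods (Theorem~\ref{th:low}). The exponent $\sqrt d$ is optimal up to logarithms. The constant $1$ is optimal for all budgets up to $\exp(d^{1-o(1)})$.
\item We deduce a \emph{zero--one--infinity law} for the number of samples per evaluation (Theorem~\ref{th:law}).
\end{itemize}

The main new tool is a dimension-free inequality (Lemma~\ref{le:amp}). It says that if a smooth error is large on a rare set, then it is noticeable on a much larger set. This lets RRS sample exactly from the mass above $G$, at a cost far below that of a blind search.

Section~\ref{sec:set} sets the problem. Sections~\ref{sec:alg} and~\ref{sec:low} present the algorithm and the lower bounds, and Section~\ref{sec:disc} discusses them. The proofs are in the appendices.

\section{Setting}\label{sec:set}

Let $f=e^{-V}$ on $\R^d$. We write $I_f=\int f$ and $\pi=\pi_V=f/I_f$, and identify measures with their densities. We denote the Euclidean norm by $|\cdot|$, the operator norm of a matrix by $\|\cdot\|$, and the standard Gaussian measure by $\gamma$.

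\subsection{Description of the problem}

\begin{definition}[Samplers]
A sampler with budget $n$ is a randomized procedure that evaluates $f$ at no more than $n$ adaptively chosen points and outputs $Y_1,\dots,Y_N$. All other operations are free. It is \emph{valid} if, for every target satisfying Assumption~\ref{ass}, the joint law of its output is within total variation distance $1/4$ of $\pi^{\otimes N}$. We let $N^*(n,d)$ be the supremum of the $N$ for which a valid sampler exists.
\end{definition}

Allowing a constant error makes the lower bounds stronger. Our algorithm has a much more precise guarantee.

\begin{definition}[Envelope samplers, after \citealp{ALCB}]\label{def:env}
At each step $t\le n$, an envelope sampler chooses an integrable $G_t\ge0$ from the past, and performs one rejection step with $G_t$. Its yield $\hat n$ is the number of accepted points if $G_t\ge f$ for all $t$, and is $0$ otherwise. Its rejection rate is $1-\E\hat n/n$.
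\end{definition}

\subsection{Assumptions}

\begin{assumption}\label{ass}
For a known $\kappa>1$, the potential $V$ belongs to the class $\V$ of $C^2$ functions with
\[
I\preceq\nabla^2V\preceq\kappa I,\qquad V(0)=0,\qquad\nabla V(0)=0 .
\]
\end{assumption}

\paragraph{Remarks.}
This is the usual class of well-conditioned log-concave targets with known mode. The constant $I_f$ is unknown. Throughout, $c,C>0$ depend only on $\kappa$ and may change from line to line, and $d$ is larger than a constant depending only on $\kappa$.

Let $Q=[-d,d]^d$, and let $\bar\pi_V$ be $\pi_V$ conditioned on $Q$. Elements of $\V$ and their differences are $d^2$-Lipschitz on $Q$. Since $|x|^2/2\le V\le\kappa|x|^2/2$, a Gaussian tail bound gives
\begin{equation}\label{eq:tail}
\int_{Q^c}e^{-|x|^2/2}\,dx\le e^{-d^2/4}\int_Qe^{-V}.
\end{equation}

\section{The RRS Algorithm}\label{sec:alg}

RRS first learns a function $G$ that is slightly above $f$ on most of the space. It then uses the decomposition $f=\min(f,G)+(f-G)_+$. Rejection sampling produces the first part, and a rarely activated repair step produces the second.

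\subsection{Description of the algorithm}

\paragraph{Parameters.}
The input is $\eps\in[d^{-1/2},1/10]$. With $C_0=C_0(\kappa)$ large enough, set
\begin{gather*}
\ell=8\kappa(114\log d)^2/\eps,\qquad\delta=e^{-4\ell},\qquad m=\lceil e^\ell\rceil,\qquad\eta=d^{-101},\\
p=9\ell,\qquad k=\lceil C_0\sqrt d\,p^{3/2}/\eps\rceil,\qquad J=d^4 .
\end{gather*}
Fix a sequence $\V_0$ of $C^\infty$ elements of $\V$ that is dense in $\V$ for locally uniform convergence. It exists because one can mollify and then subtract an affine function.

\paragraph{Learning phase.}
Let $V_j=(1-j/J)|x|^2/2+(j/J)V$ and $W_0=V_0$. Evaluating $V_j$ costs one evaluation of $f$. Round $j=1,\dots,J$ is as follows.
\begin{enumerate}
\item Let $\mu=\pi_{W_{j-1}}$ and $L=\Delta-\nabla W_{j-1}\cdot\nabla$. Let $\varphi_1,\dots,\varphi_D$ be an orthonormal basis of eigenfunctions of $-L$ in $L^2(\mu)$ for the eigenvalues at most $k$. Write $a(U)=(\E_\mu[U\varphi_i])_{i\le D}$.
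\item Evaluate $V_j$ at $d^{6k}$ independent points drawn from $\mu$, split into $d^{4k}$ equal groups. Estimate each coordinate of $a(V_j)$ by the median of its group averages. Call the result $\hat a$.
\item Let $W_j$ be the first element of $\V_0$ with $|a(W_j)-\hat a|\le2e^{-p}$, or $W_{j-1}$ if there is none.
\end{enumerate}
Put $W=W_J$ and $h=W-V$. Let $G=e^{4\eps-W}$ on $Q$ and $G=e^{-|x|^2/2}$ outside $Q$. Define
\[
A=\{x\in Q:|h(x)|>\eps\},\qquad B=\{x\in Q:h(x)>4\eps\}=\{f>G\}.
\]
One evaluation decides whether a point lies in these sets.

\paragraph{Repair step.}
Let $\nu_{\theta,z}(x)\propto f(x)e^{-|z-\theta x|^2/2}$ on $Q$. Below, $\theta$ is uniform on $[0,d^4]$ and $\xi\sim\gamma$, independently. Define
\begin{equation}\label{eq:q}
q(y)=\E_{\theta,\xi}\Big[\nu_{\theta,\theta y+\xi}(A)\sum_{i=0}^{m-1}\big(1-\nu_{\theta,\theta y+\xi}(B)\big)^i\Big].
\end{equation}
\begin{enumerate}
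\item With probability $1-\eta$, return $\emptyset$.
\item Draw $X_0\sim\pi$. If $X_0\notin A$, return $\emptyset$.
\item Draw $\theta,\xi$, and then $X_1,\dots,X_m$ independently from $\nu_{\theta,\theta X_0+\xi}$. If none lies in $B$, return $\emptyset$. Otherwise let $Y$ be the first that does.
\item Return $Y$ with probability $\big(1-G(Y)/f(Y)\big)/\big(\eta q(Y)\big)$, and $\emptyset$ otherwise.
\end{enumerate}
Steps 2 and 3 use a slow exact sampler of polynomial expected cost (Lemma~\ref{le:slow}). Step 4 is carried out exactly, without computing $q$, by a Bernoulli factory (Lemma~\ref{le:coin}).

\paragraph{Sampling phase.}
Each \emph{call} first runs the repair step, and outputs its result if there is one. Otherwise it repeats rejection steps with $G$ until a point is accepted, and outputs that point.

\subsection{Upper bound on the cost of RRS}

\begin{theorem}\label{th:up}
The learning phase makes at most
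\[
n_0:=d^{7k}\le\exp\big(C\eps^{-5/2}\sqrt d\,\log^4d\big)
\]
evaluations. For every $V\in\V$, with probability at least $1-e^{-\sqrt{n_0}}$, it returns a $W$ with the following property. Given $W$, successive calls output independent points of law exactly $\pi$, and each call makes at most $1+7\eps$ evaluations in expectation.
\end{theorem}

To compare with Definition~\ref{def:env}, stop RRS after $n\le e^d$ evaluations, and set $\hat n=0$ if learning fails. Choosing $\eps$ so that $n_0\le\sqrt n$, Wald's identity gives
\[
1-\frac{\E\hat n}n\le C\Big(\frac{\sqrt d\,\log^4d}{\log n}\Big)^{2/5}.
\]

\paragraph{Sketch of the proof.}
The candidate $Y$ has density $\eta\pi q$ on $B$. So the repair step outputs exactly the missing mass $(f-G)_+/I_f$, provided that $\eta q(y)\ge1$ at \emph{every} $y\in B$.

Fix such a $y$. As $\theta$ grows, $\nu_{\theta,\theta y+\xi}$ moves from $\bar\pi_V$, under which $B$ is very rare, towards the point mass at $y$. Suppose that on the way it gives $B$ a mass of about $1/m$. Lemma~\ref{le:amp} then shows that it gives $A$ a mass larger by a high power of $d$. This ratio is what~\eqref{eq:q} measures, and it pays for the slow sampler. If the mass of $B$ stays below $1/m$, we use instead that $A$ contains a neighbourhood of $y$. The same lemma prevents errors from accumulating over the rounds of the learning phase. The full proof is in Appendix~\ref{app:up}.

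\section{Minimax Lower Bounds}\label{sec:low}

We first record that no envelope sampler comes close to Theorem~\ref{th:up}.

\begin{proposition}\label{pr:env}
For every envelope sampler with budget $n\le e^d$, there is $V\in\V$ such that $\E\hat n\le e^{-cd}n$.
\end{proposition}

The next result applies to every algorithm.

\begin{theorem}\label{th:low}
There is $c=c(\kappa)>0$ such that any valid sampler with budget $n$ and $N$ outputs, where $d\le N\le e^{cd}$, satisfies the following.
\begin{enumerate}
\item[(a)] $\displaystyle\frac nN\ge1-\frac1{\sqrt N}-15\exp\Big(-c\sqrt{\frac d{\log d\,\log N}}\Big)$.
\item[(b)] If $\log N\le c\sqrt{d/\log d}$, then $\displaystyle\frac nN\ge\frac{c\,d}{\log d\,\log^2N}$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of the proof.}
We multiply a Gaussian density by $e^{\sigma\Xi}$. Here $\Xi$ is a Gaussian field of unit variance, whose values at $N$ well-separated points are almost independent. Assumption~\ref{ass} allows $\sigma$ of order $\sqrt{d/\log d}/\log N$. At a true sample, $\Xi$ behaves like $\mathcal N(\sigma,1)$.

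At an output far from all evaluations, $\Xi$ behaves like $\mathcal N(0,1)$. Even for small $\sigma$, the minimum of $\Xi$ over the outputs reveals this difference when $\sigma\sqrt{\log N}\gg1$. So almost every output needs its own evaluation, which gives (a). For (b), true samples have $\sum_j\Xi(Y_j)\approx N\sigma$, while $n$ evaluations can only raise this sum to order $\sqrt{nN}$. See Appendix~\ref{app:low}.

\medskip
Combining these bounds with the classical squeeze method gives the announced law, proved in Appendix~\ref{app:law}.

\begin{theorem}\label{th:law}
Fix $\kappa>1$ and $\alpha>0$, and let $n=\lfloor\exp(d^\alpha)\rfloor$. Then
\[
\lim_{d\to\infty}\frac{N^*(n,d)}n=
\begin{cases}
0&\text{if }\alpha<1/2,\\
1&\text{if }1/2<\alpha<1,\\
\infty&\text{if }\alpha>1 .
\end{cases}
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The rejection rate takes one sample per evaluation as its benchmark by convention. Theorem~\ref{th:law} shows that this is the true optimum over a wide range of budgets. In that range, missing mass and excess mass behave differently. Mass missing from a proposal can be restored at vanishing cost, whereas removing excess mass requires inspecting nearly every output.

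The sampling phase does not depend on how $W$ was obtained. By Proposition~\ref{pr:repair}, any $W\in\V$ with $\bar\pi_V(|W-V|>\eps)\le\delta$ gives a perfect sampler. For fixed $\eps$, $1/\delta$ is only quasi-polynomial in $d$. A pointwise condition on the envelope is thus replaced by one that can be tested on samples.

The results have limitations. We count evaluations only: the learning phase is not computationally efficient, and the constants are far from practical. Exactness holds on an event of probability at least $1-e^{-\sqrt{n_0}}$, and we do not know whether probability one is possible at the same cost. The first threshold for $\log n$ is located only between $\sqrt{d/\log d}$ and $\sqrt d\log^4d$. Below it, we do not prove that Theorem~\ref{th:low}(b) is sharp.

\section{Conclusion}

For well-conditioned log-concave densities, exact independent samples can be produced at one evaluation each from a budget of $\exp(\tilde\Theta(\sqrt d))$. No algorithm does asymptotically better until the budget reaches $\exp(\tilde\Theta(d))$. Reaching this optimum requires giving up the envelope. A computationally efficient learning phase is the main remaining question.

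\begin{thebibliography}{99}\small
\bibitem[Achdou et~al.(2018)]{ALCB} J.~Achdou, J.~C. Lam, A.~Carpentier and G.~Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. arXiv:1810.09390, 2018.
\bibitem[Applegate and Kannan(1991)]{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem[arXiv:2612.27425(2026)]{Score} Learning a distribution can be exponentially easier than learning its score. Preprint, arXiv:2612.27425, 2026.
\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bizeul and Klartag(2025)]{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem[Chewi et~al.(2022)]{CGLLR} S.~Chewi, P.~Gerber, C.~Lu, T.~Le~Gouic and P.~Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. \emph{COLT}, 2022.
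\bibitem[Devroye(1986)]{Dev} L.~Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem[Erraqabi et~al.(2016)]{PRS} A.~Erraqabi, M.~Valko, A.~Carpentier and O.-A. Maillard. Pliable rejection sampling. \emph{ICML}, 2016.
\bibitem[Gilks and Wild(1992)]{GW} W.~R. Gilks and P.~Wild. Adaptive rejection sampling for Gibbs sampling. \emph{Applied Statistics}, 41, 1992.
\bibitem[Gilks et~al.(1995)]{GBT} W.~R. Gilks, N.~G. Best and K.~K.~C. Tan. Adaptive rejection Metropolis sampling within Gibbs sampling. \emph{Applied Statistics}, 44, 1995.
\bibitem[G\"obel et~al.(2024)]{GLMP} A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik. Perfect sampling from rapid mixing. Preprint, 2024.
\bibitem[Hinrichs et~al.(2014)]{HNUW} A.~Hinrichs, E.~Novak, M.~Ullrich and H.~Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions. \emph{Math. Comp.}, 83, 2014.
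\bibitem[Holzm\"uller and Bach(2025)]{HB} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. \emph{JMLR}, 26, 2025.
\bibitem[Huber(2016)]{Hub} M.~Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25, 2016.
\bibitem[Kahn and Harris(1951)]{KH} H.~Kahn and T.~E. Harris. Estimation of particle transmission by random sampling. \emph{NBS Applied Mathematics Series}, 12, 1951.
\bibitem[Lee et~al.(2014)]{LDL} A.~Lee, A.~Doucet and K.~{\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. Preprint, 2014.
\bibitem[Lee et~al.(2021)]{LST} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[McCann(1997)]{McC} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
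\bibitem[Milman(2018)]{Mil} E.~Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory}, 8, 2018.
\bibitem[OpenAI(2026)]{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[Ou and Wang(2026)]{OW} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
\bibitem[Sinclair and Jerrum(1989)]{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. Comput.}, 82, 1989.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

Call a probability measure $\nu\propto e^{-U}$ on $Q$ \emph{regular} if $U$ is Lipschitz and $U-|x|^2/2$ is convex. The measures $\bar\pi_V$ and $\nu_{\theta,z}$ are regular. A regular measure satisfies Talagrand's transport inequality and the Bakry--Ledoux isoperimetric inequality \citep[see][]{BGL}. We use them in the form
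\begin{equation}\label{eq:reg}
\mathrm W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu),\qquad
\nu^+(S)\ge\tfrac12\min(\nu(S),1-\nu(S)),
\end{equation}
where $\mathrm W_2$ is the quadratic Wasserstein distance and $\nu^+$ is the boundary measure.

\subsection{Large errors are accompanied by many small ones}

\begin{lemma}\label{le:amp}
Let $\nu$ be regular and let $h$ be $C^2$ with $\|\nabla^2h\|\le\kappa$. Let $u>0$, $b\in(0,1)$ and $s\in(0,1/2]$ satisfy $8\kappa s^2\log(1/b)\le u$. Then
\[
\nu(|h|>4u)\ge b\quad\Longrightarrow\quad\nu(|h|>u)\ge\tfrac14b^{1-s}.
\]
\end{lemma}

\begin{proof}
The proof adapts Marton's transport approach to concentration. Choose $S\subset\{|h|>4u\}$ with $\nu(S)=b$. Let $Y\sim\nu(\cdot\mid S)$, let $T$ be the optimal transport map from this law to $\nu$, and put $Y_r=(1-r)Y+rT(Y)$ for $r\in[0,1]$. By \citet{McC}, $Y_r$ has a density $\rho_r$, and almost surely
\[
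\rho_r(Y_r)\det\big((1-r)I+r\nabla T(Y)\big)=\rho_0(Y),
\]
where $\nabla T\succeq0$ is the Alexandrov derivative. Concavity of $\log\det$ and log-concavity of $\nu$ give
\[
\rho_r(Y_r)\le\rho_0(Y)^{1-r}\rho_1(T(Y))^r=b^{r-1}\nu(Y)^{1-r}\nu(T(Y))^r\le b^{r-1}\nu(Y_r).
\]
Hence $\Po(Y_r\in E)\le b^{r-1}\nu(E)$ for every Borel set $E$.

Suppose that $\nu(|h|>u)<b^{1-s}/4$. Then each of the events $|h(Y_s)|>u$ and $|h(Y_{2s})|>u$ has probability at most $1/4$. By~\eqref{eq:reg} and Markov's inequality, so does the event $|T(Y)-Y|^2>8\log(1/b)$. With positive probability none of the three occurs. Bounding the second difference of $h$ along $Y,Y_s,Y_{2s}$, we then get
\[
|h(Y)|\le2|h(Y_s)|+|h(Y_{2s})|+\kappa s^2|T(Y)-Y|^2\le4u .
\]
This contradicts $Y\in S$.
\end{proof}

\begin{lemma}\label{le:stab}
Let $V,W\in\V$ and $h=W-V$, and suppose that $\bar\pi_V(|h|>\eps)\le\delta$. Then $\bar\pi_W(|h|>\eps)\le e^{19}\delta$. Moreover, $\bar\pi_V(E)\le\delta/8+e^{14}\bar\pi_W(E)$ for every Borel set $E$.
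\end{lemma}

\begin{proof}
For $r\in[0,1]$, let $\nu_r=\bar\pi_{V+rh}$, with expectation $\E_r$, and let $\omega(r)=\nu_r(|h|>\eps)$. Choose $\delta_0$ such that $\exp\sqrt{\log(1/\delta_0)/(8\kappa)}=32$.

Suppose that $\omega(r)\le\delta_0$, and let $u\ge1$. If $b=\nu_r(|h|>4u)$ is positive, apply Lemma~\ref{le:amp} with $s=(8\kappa\log(1/b))^{-1/2}$. It gives $\nu_r(|h|>4u)\le\nu_r(|h|>u)/8$. Thus $\nu_r(|h|>4^i)\le8^{-i}\omega(r)$ for all $i\ge0$. Summing,
\[
\E_r\big[|h|\mathbf 1_{|h|>\eps}\big]\le9\,\omega(r),\qquad|\E_rh|\le10 .
\]
It follows that $\omega'(r)=-\E_r[h\mathbf 1_{|h|>\eps}]+\omega(r)\E_rh\le19\,\omega(r)$.

Since $e^{19}\delta<\delta_0$ for large $d$, these bounds hold on all of $[0,1]$ by continuity. This proves the first claim. Also $\log\E_0e^{-h}=-\int_0^1\E_rh\,dr\le10$. So $\bar\pi_V/\bar\pi_W=e^h\,\E_0e^{-h}\le e^{14}$ on $\{|h|\le4\}$. The complement of this set has $\bar\pi_V$-mass at most $\delta/8$.
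\end{proof}

\subsection{Two exact subroutines}

The first combines the grid walk of \citet{AK} with the device of \citet{GLMP}.

\begin{lemma}\label{le:slow}
Let $\nu\propto e^{-U}$ be regular, where $U$ is $b$-Lipschitz for a known $b\ge d$. One can draw exactly from $\nu$, and evaluate $U$ at the drawn point, with at most $Cb^9$ evaluations in expectation. The same holds for $\pi_V$ on $\R^d$, with $b=d^2$.
\end{lemma}

\begin{proof}
Cut $Q$ into cubes of side $w=2d/\lceil2bd^{3/2}\rceil\ge b^{-2}$. There are $\Lambda\le(2b^3)^d$ cells. The function $U$ varies by at most $1$ within a cell and between adjacent centres. Give a cell of centre $v$ the weight $w^de^{-U(v)}$, and let $\hat\nu$ be the normalized law. On that cell, the density $\nu$ is within a factor $e^2$ of $\hat\nu(v)/w^d$.

The lazy Metropolis walk for $\hat\nu$ moves to each adjacent cell with probability at least $1/(4ed)$. Each face of the cell $v$ has boundary measure at most $e^2\hat\nu(v)/w$. By~\eqref{eq:reg}, the conductance $\Phi$ of the walk is at least $cw/d\ge cb^{-3}$. Its law $\tilde\nu$ after $T$ steps from a fixed cell satisfies $|\tilde\nu/\hat\nu-1|\le(1-\Phi^2/2)^T/\min\hat\nu$ \citep{SJ}. Both $\log\Lambda$ and $\log(1/\min\hat\nu)$ are at most $Cb^3$. So some known $T\le Cb^9$ gives $\hat\nu\ge(1-1/\Lambda)\tilde\nu$.

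We can therefore write $\hat\nu=(1-2/\Lambda)\tilde\nu+(2/\Lambda)\nu'$ for a probability vector $\nu'$. With probability $1-2/\Lambda$, run the walk. Otherwise evaluate $U$ at all centres, compute $\nu'$ and draw from it. This gives a cell $v\sim\hat\nu$ at expected cost at most $T+3$. Draw $x$ uniformly in the cell, and accept it with probability $e^{U(v)-U(x)-1}\ge e^{-2}$. Repeating until acceptance gives the law $\nu$.

For $\pi_V$, add one state of weight $\int_{Q^c}e^{-|x|^2/2}$, which the walk ignores. By~\eqref{eq:tail} its probability is at most $1/\Lambda$, so the enlarged law is still at least $(1-2/\Lambda)\tilde\nu$. If this state is drawn, take $x\sim\gamma(\cdot\mid Q^c)$ and accept it with probability $e^{|x|^2/2-V(x)-1}$.
\end{proof}

For $y\in Q$ and $\theta\le d^4$, the lemma applies to $\nu_{\theta,\theta y+\xi}$ with $b=d^{10}(1+|\xi|)$. Averaging over $\xi$, each draw used by the repair step costs at most $d^{100}$ evaluations in expectation.

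The second subroutine follows \citet{LDL}. An $r$-coin is a Bernoulli variable of mean $r$.

\begin{lemma}\label{le:coin}
Let $0<2r_0\le r\le1$, with $r_0$ known and $r$ unknown. An $(r_0/r)$-coin can be simulated from at most $10/r_0^2$ independent $r$-coins in expectation.
\end{lemma}

\begin{proof}
\citet{Hub} simulates a $Kx$-coin from at most $10K/\tau$ $x$-coins in expectation, whenever $K>1$ and $Kx\le1-\tau$. Take $x=1-r$, $K=1/(1-r_0)$ and $\tau=r_0$, and negate the result. This gives an $(r-r_0)/(1-r_0)$-coin at expected cost at most $20/r_0$.

Now repeat the following round. With probability $r_0$, return $1$. Otherwise flip the new coin, and return $0$ if it shows $1$. A round returns $1$ with probability $r_0$ and $0$ with probability $r-r_0$. So the result is an $(r_0/r)$-coin, and the expected number of rounds is $1/r\le1/(2r_0)$.
\end{proof}

\subsection{The sampling phase}

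\begin{proposition}\label{pr:repair}
Let $V,W\in\V$ satisfy $\bar\pi_V(|W-V|>\eps)\le\delta$. Then a call outputs a point of law exactly $\pi_V$, and makes at most $1+7\eps$ evaluations in expectation.
\end{proposition}

\begin{proof}
\emph{Step 1: $\eta q(y)\ge2$ for every $y\in B$.}
Fix $y\in B$ and $\xi$ with $|\xi|\le d$. Write $\nu_\theta=\nu_{\theta,\theta y+\xi}$ and $\omega(\theta)=\nu_\theta(B)$. Then $\omega>0$, since $B$ is nonempty and open in $Q$, and $\omega(0)\le\delta\le e^{-\ell}$. For $x\in Q$ and $\theta\le d^4$, the $\theta$-derivative of $|\xi+\theta(y-x)|^2/2$ is at most $5d^7$ in absolute value. So $|(\log\omega)'|\le d^8$.

We claim that for all $\theta$ in a subinterval of $[0,d^4]$ of length at least $d^{-8}$,
\begin{equation}\label{eq:window}
\nu_\theta(B)\le e^{1-\ell}\qquad\text{and}\qquad\nu_\theta(A)\ge\tfrac14d^{114}e^{-\ell}.
\end{equation}
Suppose first that $\omega$ exceeds $e^{1-\ell}$ somewhere. Then it stays in $[e^{-\ell},e^{1-\ell}]$ on an interval of length at least $d^{-8}$. There, apply Lemma~\ref{le:amp} with $u=\eps$, $b=e^{-\ell}$ and $s=\sqrt{\eps/(8\kappa\ell)}$. As $s\ell=114\log d$, this gives~\eqref{eq:window}.

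Suppose instead that $\omega\le e^{1-\ell}$ throughout. Take $\theta\ge d^4/2$, let $U$ be the potential of $\nu_\theta$, and let $X\sim\nu_\theta$. The divergence theorem on the convex set $Q\ni y$ gives $\E\langle\nabla U(X),X-y\rangle\le d$. Moreover $U$ is $\theta^2$-strongly convex and $|\nabla U(y)|\le2\theta d$. Therefore
\[
\theta^2\,\E|X-y|^2\le d+2\theta d\,\E|X-y| ,
\]
so that $\E|X-y|\le3d/\theta\le6d^{-3}$. Thus $\E|h(X)-h(y)|\le6/d$. Since $h(y)>4\eps$, Markov's inequality gives $\nu_\theta(A)\ge1/2$, and~\eqref{eq:window} holds again.

Under~\eqref{eq:window}, the sum in~\eqref{eq:q} is at least $(1-e^{-e})e^{\ell-1}\ge e^\ell/3$. The event $|\xi|\le d$ has probability at least $1/2$, and $\theta$ then falls in the interval with probability at least $d^{-12}$. Hence $q(y)\ge d^{102}/24\ge2/\eta$.

\emph{Step 2: the last step of the repair can be implemented.}
Given $y\in B$, draw fresh $\theta,\xi$ and a uniform $i\in\{0,\dots,m-1\}$. Draw $i+1$ independent points from $\nu_{\theta,\theta y+\xi}$. The event that the first lies in $A$ and none of the others lies in $B$ has probability $q(y)/m$. By Step~1, Lemma~\ref{le:coin} applies to this coin with $r_0=1/(\eta m)$. It gives a coin of mean $1/(\eta q(y))$, at an expected cost of at most $10m^3d^{100}$ evaluations by Wald's identity. The other factor, $1-G(y)/f(y)$, is known.

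\emph{Step 3: exactness.}
Put $Z=\theta X_0+\xi$. Given $\theta$ and $X_0\in Q$, let $g_\theta$ be the density of $Z$. Bayes' formula reads
\[
\pi(Q)\,g_\theta(z)\,\nu_{\theta,z}(x)=\pi(x)\,\gamma(z-\theta x),\qquad x\in Q .
\]
Use it first to integrate $X_0$ over $A$, and then at $x=y$. The candidate $Y$ has, at $y\in B$, the density
\[
\eta\,\E_\theta\int\pi(Q)g_\theta(z)\,\nu_{\theta,z}(A)\sum_{i=0}^{m-1}\big(1-\nu_{\theta,z}(B)\big)^i\,\nu_{\theta,z}(y)\,dz=\eta\,\pi(y)\,q(y).
\]
So the repair step returns a point with density $(f-G)_+/I_f$. It returns $\emptyset$ with the remaining probability $\int\min(f,G)/I_f$. In that case rejection sampling outputs a point with density proportional to $\min(f,G)$. The two contributions add up to $f/I_f$.

\emph{Step 4: cost.}
Since $\pi(A)\le\delta$, the expected cost of the repair step is at most
\[
\eta d^{100}\big(1+\delta(m+10m^3)\big)\le2/d .
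\]
On $Q\setminus A$ we have $f/G\ge e^{-5\eps}$. By Lemma~\ref{le:stab} and~\eqref{eq:tail}, a proposal lies in $Q\setminus A$ with probability at least $1-1/d$. The expected cost of a call is thus at most $2/d+e^{5\eps}/(1-1/d)\le1+7\eps$.
\end{proof}

\subsection{The learning phase}

Let $U\in\V$ be smooth, $\mu=\pi_U$, $L=\Delta-\nabla U\cdot\nabla$ and $P_t=e^{tL}$. Norms $\|\cdot\|_r$ are those of $L^r(\mu)$. We use three facts.
\begin{itemize}
\item The spectrum of $-L$ is discrete, and its $i$-th eigenvalue is at least the $i$-th eigenvalue in the case $\mu=\gamma$ \citep[Theorem~1.1]{Mil}. So the projection $\Pi$ on the eigenvalues at most $k$ has rank $D\le\binom{d+k}k\le(d+1)^k$.
\item Hypercontractivity \citep{BGL} gives $\|P_tv\|_4\le\|v\|_2$ when $e^{2t}=3$. So a normalized eigenfunction with eigenvalue at most $k$ has $\|\varphi\|_4\le3^{k/2}$.
\item The function $U-|x|^2/2$ is nondecreasing along rays from the origin. So $|x|$ is stochastically smaller under $\mu$ than under $\gamma$.
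\end{itemize}

\begin{lemma}\label{le:high}
Let $v$ be a difference of two elements of $\V$ with $\|\Pi v\|_2\le3e^{-p}$. Then $\mu(|v|>\eps)\le\delta^2$.
\end{lemma}

\begin{proof}
We have $\|\nabla^2v\|\le\kappa$, $|\nabla v(x)|\le\kappa|x|$ and $\|v\|_2\le Cd$. For $|s|\le1/(2\kappa)$, the map $x\mapsto x+s\nabla v(x)$ is a diffeomorphism. Changing variables,
\[
1=\E_\mu\Big[\det(I+s\nabla^2v)\,e^{U(x)-U(x+s\nabla v)}\Big]
\ge\E_\mu\exp\big(sLv-s^2\kappa^2d-s^2\kappa^3|x|^2/2\big).
\]
By Cauchy--Schwarz and the third fact, $\E_\mu e^{sLv}\le e^{Cs^2d}$ for $|s|\le c$. As $p\le d$, we may take $s=\pm c\sqrt{p/d}$. This gives $\|Lv\|_p\le C\sqrt{pd}$.

Let $t=p/k$. Dynkin's formula $P_tv-v=\int_0^tP_rLv\,dr$ yields $\|v-P_tv\|_p\le C\sqrt d\,p^{3/2}/k$. This is at most $\eps/(2e)$ if $C_0$ is large enough, so $\mu(|v-P_tv|>\eps/2)\le e^{-p}$. Next,
\[
\|P_tv\|_2\le\|\Pi v\|_2+e^{-kt}\|v\|_2\le Cde^{-p},
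\]
so $\mu(|P_tv|>\eps/2)\le Cd^3e^{-2p}\le e^{-p}$. Finally $2e^{-p}\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
The learning phase makes $Jd^{6k}\le n_0$ evaluations. Consider round $j$, conditionally on the past. Under $\mu$, the variance of $V_j\varphi_i$ is at most $\|V_j\|_4^2\|\varphi_i\|_4^2\le Cd^23^k$. Since $p\le k$, a group average misses its mean by more than $e^{-p}/\sqrt D$ with probability at most $Cd^23^kDe^{2p}d^{-2k}\le1/4$. By Hoeffding's inequality and a union bound, $|\hat a-a(V_j)|\le e^{-p}$ holds in all rounds, except with probability at most
\[
J(d+1)^k\exp(-d^{4k}/8)\le e^{-\sqrt{n_0}} .
\]

Assume that it holds. By dominated convergence, $\V_0$ is dense in $\V$ for $L^2(\mu)$. So the search for $W_j$ succeeds, and $\|\Pi(W_j-V_j)\|_2\le3e^{-p}$. Let $E_j=\{|W_j-V_j|>\eps\}$. Lemma~\ref{le:high} and~\eqref{eq:tail} give $\bar\pi_{W_{j-1}}(E_j)\le2\delta^2$.

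We show by induction that $\bar\pi_{V_j}(E_j)\le\delta$. The set $E_0$ is empty. On $Q$ we have $|V_j-V_{j-1}|\le\kappa/d$, so $\bar\pi_{V_j}\le2\bar\pi_{V_{j-1}}$. Lemma~\ref{le:stab}, applied to $V_{j-1}$ and $W_{j-1}$, gives
\[
\bar\pi_{V_j}(E_j)\le2\big(\delta/8+2e^{14}\delta^2\big)\le\delta .
\]
For $j=J$, this is the hypothesis of Proposition~\ref{pr:repair}. Calls use fresh randomness, so they are independent given $W$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:low}

Let $\beta=(\kappa-1)/(\kappa+1)$. Call a $C^2$ function $h$ \emph{admissible} if it vanishes near $0$ and $\|\nabla^2h\|\le\beta$. Then $f_h=e^{-|x|^2/2+h}$ satisfies Assumption~\ref{ass} after the change of variables $x\mapsto\sqrt{(\kappa+1)/2}\,x$. It is therefore enough to consider such targets. On other inputs, we extend the sampler arbitrarily within its budget.

\subsection{Proof of Proposition~\ref{pr:env}}

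We hide a bump, as in lower bounds for integration \citep{HNUW}. Let $\rho=\sqrt d/10$. Every ball of radius $\rho$ has Gaussian mass at most $(2\pi)^{-d/2}(2\pi e/d)^{d/2}\rho^d\le6^{-d}$. Draw $z\sim\gamma$ and set
\[
h_z(x)=H\big(1-|x-z|^2/\rho^2\big)_+^3,\qquad H=\beta\rho^2/6=\beta d/600 .
\]
This function is admissible if $|z|>\rho$. With $I_0=(2\pi)^{d/2}$, we have $\int f_{h_z}\le(1+6^{-d}e^H)I_0\le2I_0$.

Run the sampler on $f_0$ and on $f_{h_z}$ with the same randomness. Except with probability at most $(n+1)6^{-d}$, the function $h_z$ is admissible and the runs coincide. Let $G_t$ be the function chosen at step $t$ of the run on $f_0$, and let $M_t=\int G_t$. These are independent of $z$.

If $G_t$ is an envelope of $f_{h_z}$, then $G_t(z)\ge e^Hf_0(z)$. Given $G_t$, this has probability at most $e^{-H}M_t/I_0$ by Markov's inequality. In that case the acceptance probability is at most $2I_0/M_t$. So the average of $\E\hat n/n$ over $z$ is at most $(n+1)6^{-d}+2e^{-H}$, even if we count it as $1$ when $|z|\le\rho$. This is at most $e^{-cd}$. \qed

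\subsection{A random target}

We now prepare the proof of Theorem~\ref{th:low}. Let $t^2=16000\log N$, which is at most $d$ if $c$ is small. Let $\zeta$ denote a standard normal variable and $\bar\Phi$ its tail function. Rescale a fixed smooth nonnegative bump to a function $\phi$ supported in $[t,t+1/t]$, with $\E\phi(\zeta)^2=1$. The normal density varies by a bounded factor on this interval, so $\E\phi^{(i)}(\zeta)^2\le Ct^{2i}$ for $i\le3$.

For $x\ne0$, put $\hat x=x/|x|$ and $\phi_x(u)=\phi(\langle u,\hat x\rangle)$. This is a unit vector of $L^2(\gamma)$, whose norm we write $\|\cdot\|_2$. Set $\phi_0=0$. Let $\W$ be an isonormal Gaussian process on $L^2(\gamma)$, and let $\Xi(x)=\W(\phi_x)$. Its covariance is smooth away from $0$, and we take a version that is smooth there.

Let $\chi:\R\to[0,1]$ be smooth, supported in $[1/4,3]$ and equal to $1$ on $[1/2,2]$. The target is $f_h$, where
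\[
h(x)=\sigma\chi(|x|/\sqrt d)\,\Xi(x),\qquad\sigma=c_1\frac{\sqrt{d/\log d}}{\log N}.
\]

\begin{lemma}\label{le:adm}
If $c_1=c_1(\kappa)$ is small enough, $h$ is admissible with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $1/4\le|x|\le3$. A derivative of $x\mapsto\phi_x(u)$ of order $j\le3$ along unit vectors is a sum of boundedly many terms
\[
\phi^{(i)}(\langle u,\hat x\rangle)\prod_{l=1}^i\langle u,\partial^{j_l}\hat x\rangle,\qquad j_1+\dots+j_i=j,\quad j_l\ge1 .
\]
Given $\langle u,\hat x\rangle\in[t,t+1/t]$, each factor of the product is Gaussian, with bounded variance and mean $O(t)$. The mean is zero when $j_l=1$, since $\partial\hat x\perp\hat x$. At most $j-i$ factors have $j_l\ge2$. So each term has norm at most $Ct^j$ in $L^2(\gamma)$.

Let $F(x)=\chi(|x|)\Xi(x)$. The Gaussian process $\langle v,\nabla^2F(x)v\rangle$, indexed by $|x|\le3$ and $|v|=1$, thus has standard deviation at most $Ct^2$, and is $Ct^3$-Lipschitz in mean square. Dudley's entropy bound gives $\E\sup_x\|\nabla^2F\|\le Ct^2\sqrt{d\log d}$. Since $h(x)=\sigma F(x/\sqrt d)$, we get $\E\sup_x\|\nabla^2h\|\le Cc_1$. Markov's inequality concludes.
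\end{proof}

Call $x,y$ \emph{far} if $\langle\hat x,\hat y\rangle\le0.9$. In that case, given $\langle u,\hat y\rangle\in[t,t+1/t]$, the variable $\langle u,\hat x\rangle$ is Gaussian with mean at most $0.95t$ and variance at most $1$. Writing $H_x=\{u:\langle u,\hat x\rangle\ge t\}$, and using Cauchy--Schwarz for the second bound,
\begin{equation}\label{eq:far}
\int_{H_x}\phi_y^2\,d\gamma\le e^{-t^2/800}=N^{-20},\qquad0\le\langle\phi_x,\phi_y\rangle\le N^{-10}.
\end{equation}

Let $S=\{\sqrt d/2\le|x|\le2\sqrt d\}$. Call $Y_1,\dots,Y_N$ \emph{spread} if they lie in $S$ and $\langle\hat Y_i,\hat Y_j\rangle\le1/2$ for $i\ne j$. Let $\Po^*$ be the law of $(\Xi,Y_1,\dots,Y_N)$ when, given $\Xi$, the $Y_j$ are exact i.i.d.\ samples from $f_h$.

\begin{lemma}\label{le:true}
There is an event $\mathcal G$ with $\Po^*(\mathcal G)\ge0.98$ on which the $Y_j$ are spread, and such that for all $j$ and all Borel $\psi\ge0$,
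\[
\E^*\big[\psi(\Xi(Y_j))\mathbf 1_{\mathcal G}\big]\le2\,\E\psi(\sigma+\zeta).
\]
\end{lemma}

\begin{proof}
Recall that $\gamma(S^c)\le e^{-d/10}$ for large $d$. Also, two independent uniform unit vectors have inner product above $a>0$ with probability at most $e^{-da^2/2}$.

Let $Z=\int_Se^{\sigma\Xi-\sigma^2/2}d\gamma$. Then $\E Z=\gamma(S)$, and by~\eqref{eq:far}, $\E Z^2\le e^{\sigma^2N^{-10}}+e^{\sigma^2-0.4d}$. As $\sigma^2\le d/\log d$ and $N\ge d$, both moments tend to $1$. So $Z\ge1/2$ with probability at least $0.99$. On this event the normalized target is at most $2e^{h-\sigma^2/2}\gamma$.

Let $\mathcal G$ be the event that $Z\ge1/2$ and the $Y_j$ are spread. For all $x,y$, we have $\E e^{h(x)-\sigma^2/2}\le1$ and $\E e^{h(x)+h(y)-\sigma^2}\le e^{\sigma^2}$. Therefore
\[
\Po^*(\mathcal G^c)\le0.01+2Ne^{-d/10}+4N^2e^{\sigma^2-d/8}\le0.02 .
\]
Finally, for $y\in S$, $\E[\psi(\Xi(y))e^{h(y)-\sigma^2/2}]=\E\psi(\sigma+\zeta)$. Integrating over $y$ gives the last claim.
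\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

Let $\Po$ be the law of the experiment in which the $Y_j$ are output by the sampler. By validity and Lemma~\ref{le:adm}, the laws of $(\Xi,Y_1,\dots,Y_N)$ under $\Po$ and $\Po^*$ are within total variation distance $0.26$.

We may assume that an evaluation at $x$ reveals $\W(\phi_x)$, and that $x\neq0$. Suppose that $r$ vectors of $L^2(\gamma)$ are chosen in turn, each as a function of the sampler's randomness and of the values of $\W$ at the previous ones. By Gram--Schmidt, the values of $\W$ in the successive new directions are independent standard normal variables. This has two standard consequences.
\begin{itemize}
\item[(i)] Given all that has been observed, $\W$ is still isonormal on the orthogonal complement of the $r$ vectors.
\item[(ii)] With probability at least $0.99$, $|\W(v)|\le10\sqrt r\,\|v\|_2$ for all $v$ in their span.
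\end{itemize}

\paragraph{Part (a).}
We may assume that $N-n\ge\sqrt N$. Define $\lambda$ by $(N-n)\bar\Phi(\lambda)=5$, so that $\lambda\ge\frac12\sqrt{\log N}$. Let $E$ be the event that the outputs are spread and $\min_j\Xi(Y_j)>-\lambda+\sigma/2$. By Lemma~\ref{le:true},
\begin{equation}\label{eq:E}
\Po^*(E)\ge0.98-2N\bar\Phi(\lambda+\sigma/2)\ge0.98-\frac{10N}{N-n}\,e^{-\lambda\sigma/2}.
\end{equation}

Now work under $\Po$, and suppose that the outputs are spread. Since $2\arccos0.9<\arccos(1/2)$, each evaluation point is far from all outputs but at most one. So at least $N-n$ outputs are far from all evaluation points.

For each such $Y_j$, set $\phi_{Y_j}$ to zero on $H_x$ for every evaluation point $x$ and every other output $x$. Normalize the result to a unit vector $\psi_j$. By~\eqref{eq:far}, $\|\phi_{Y_j}-\psi_j\|_2\le3N^{-19/2}$. The $\psi_j$ are orthogonal to each other and to $\phi_x$ for every evaluation point $x$.

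By (i), the $\W(\psi_j)$ are conditionally independent standard normal variables. So one of them is at most $-\lambda$, except with probability at most $e^{-5}$. Next append the vectors $\phi_{Y_j}-\psi_j$ to those queried, and apply (ii) with $r\le2N$. Except with probability $0.01$, we have $|\Xi(Y_j)-\W(\psi_j)|\le50N^{-9}\le\sigma/2$ for all these $j$.

Hence $\Po(E)\le0.02$, and so $\Po^*(E)\le0.28$. Comparing with~\eqref{eq:E} gives $(N-n)/N\le15e^{-\lambda\sigma/2}$. This proves (a).

\paragraph{Part (b).}
If $c$ is small enough, the hypothesis gives $\sigma\ge200$. By Lemma~\ref{le:true},
\[
\E^*\Big[\sum_j(\sigma-\Xi(Y_j))_+\mathbf 1_{\mathcal G}\Big]\le N .
\]
So with $\Po^*$-probability at least $0.97$, the outputs are spread and $\sum_j\Xi(Y_j)\ge N\sigma/2$. Under $\Po$ this event has probability at least $0.71$.

Let $v=\sum_j\phi_{Y_j}$. If the outputs are spread, then $\|v\|_2^2\le2N$ by~\eqref{eq:far}. Append $v$ to the queried vectors and apply (ii). With positive probability,
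\[
N\sigma/2\le\W(v)\le10\sqrt{2N(n+1)} .
\]
Thus $n+1\ge N\sigma^2/800$, which proves (b). \qed

\section{Proof of Theorem~\ref{th:law}}\label{app:law}

A valid sampler stays valid if some of its outputs are discarded. Fix $\eps\in(0,1/10]$, and let $d$ be large.

If $\alpha<1/2$, Theorem~\ref{th:low}(b) excludes $N=\lceil\eps n\rceil$. So $N^*/n\to0$.

If $1/2<\alpha<1$, Theorem~\ref{th:low}(a) excludes $N=\lceil(1+\eps)n\rceil$. Conversely, run RRS, for which $n_0=o(n)$. Each call makes at least one evaluation. If learning succeeds, Markov's inequality applied to the excess shows that $N$ calls cost at most $(1+70\eps)N$ with probability at least $0.9$. Output arbitrary points if the budget runs out. This is a valid sampler with $N=\lfloor(n-n_0)/(1+70\eps)\rfloor$. As $\eps$ is arbitrary, $N^*/n\to1$.

If $\alpha>1$, evaluate $f$ at the centres of the $(2d^5)^d=o(n)$ cells of side $d^{-4}$ in $Q$. This determines $V$ on $Q$ up to $1/d$. It gives an envelope and a lower bound for $f$ on $Q$, whose ratio is $e^{2/d}$. Outside $Q$, use the envelope $e^{-|x|^2/2}$. Run rejection sampling, and evaluate $f$ only when these bounds do not decide acceptance. By~\eqref{eq:tail}, a sample costs at most $C/d$ evaluations in expectation. Markov's inequality gives $N^*\ge cdn$. \qed

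\end{document}
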